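\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\sk}{\mathrm{skew}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Gs}{G^\star}
\newcommand{\Ws}{W^\star}
\newcommand{\Os}{O^\star}
\newcommand{\Zs}{Z^\star}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title[Exact recovery implies stable recovery]{Exact recovery implies stable recovery in the semidefinite registration of point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $N$ points in $\R^d$ are covered by $M$ overlapping patches, and that each patch is observed in a coordinate frame of its own, with errors of size at most $\varepsilon$. Chaudhury, Khoo and Singer reconstruct the points with a semidefinite program (SDP). They proved that the error is $O(\varepsilon)$ when the patch-stress matrix has the largest possible rank, $(M-1)d$.

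We remove this rank hypothesis, and assume only that the SDP solves the noiseless problem. For generic points the error is then still $O(\varepsilon)$. For arbitrary points, with rank $(M-1)d-q$, it is $O(\varepsilon)$ if $q\le1$ and $O(\varepsilon^{2^{1-q}})$ if $q\ge2$. In every dimension $d\ge 2$, this exponent is optimal for $q\le2$, and optimal within a factor of two for all $q$. The lower bound comes from patch systems on which the unrelaxed least-squares estimator has error $O(\varepsilon)$.

We also give a necessary and sufficient condition for the SDP solution to be linearly stable, together with an explicit error bound. Under the original hypothesis, this bound improves the main term of the earlier one by a factor of at least $d\sqrt N/3$, and its order is attained on a strip of patches.
\end{abstract}

\maketitle

\section{Introduction}

Distributed methods for sensor localization and molecular conformation, as well as multiview methods in computer vision, produce a point cloud in overlapping pieces. Each piece comes in an unknown frame, and the pieces have to be put together. This paper asks how much the assembled cloud can be distorted by errors in the pieces, when the assembly is done by semidefinite programming.

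\subsection{Multi-patch Registration}
Let $\bar x_1,\dots,\bar x_N\in\R^d$ have their centroid at the origin, and let $P_1,\dots,P_M$ ($M\ge2$) be subsets of these points, called \emph{patches}. The bipartite \emph{membership graph} $\Gamma$ has an edge $(k,i)\in E$ when point $k$ lies in $P_i$. The points and $\Gamma$ together form a \emph{patch framework}. As in \cite{CKS}, we assume throughout that $\Gamma$ is connected and that each patch affinely spans $\R^d$.

Given local coordinates $x_{k,i}$ for $(k,i)\in E$, one would like to minimize
\begin{equation}\label{ls}
\sum_{(k,i)\in E}\|x_k-O_ix_{k,i}-t_i\|^2
\end{equation}
over $x_k,t_i\in\R^d$ and $O_i\in\mathbb O(d)$. Chaudhury, Khoo and Singer \cite{CKS} relax this problem to an SDP and round the solution. They call the resulting algorithm \texttt{GRET-SDP}. Their main theorem concerns the reconstruction error $\eta$ at noise level $\varepsilon$. If the noiseless patch-stress matrix $C_0$ has rank $(M-1)d$, then
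\begin{equation}\label{old}
\eta\le\frac{|E|^{1/2}}{\lambda_2}\Big[32\sqrt{2d(d+1)(2+N)|E|}\;\mu^{-1/2}R+\sqrt{2+N+M}\Big]\varepsilon .
\end{equation}
Here $\mu$ and $\lambda_2$ are the smallest nonzero eigenvalues of $C_0$ and of the Laplacian of $\Gamma$, and $R$ is the radius of the smallest ball containing the points. We recall the definitions of $C_0$ and $\eta$ in Section \ref{sec:sdp}.

The rank hypothesis is equivalent to \emph{affine rigidity}: the patches determine the cloud even if each is known only up to an affine map \cite{CKS,GGLT}. Under this hypothesis the cheaper spectral relaxation also recovers noiseless data. The SDP does so on the larger class of \emph{universally rigid} frameworks, but \eqref{old} does not cover the additional ones. We measure the failure of the hypothesis by the \emph{rank deficiency}
\[
q=(M-1)d-\mathrm{rank}(C_0).
\]

\subsection{Contributions}
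\begin{enumerate}
\item \textbf{Stability for Every Rank}: Exact recovery of noiseless data implies $\eta=O(\varepsilon^\alpha)$. Here $\alpha=1$ if the points are generic or $q\le1$, and $\alpha=2^{1-q}$ otherwise (Theorem \ref{thm:main}).

\item \textbf{Linear Stability}: The SDP solution is linearly stable if and only if a condition number $\kappa$ is finite. This happens exactly when the body graph is infinitesimally rigid and has a positive semidefinite stress of maximal rank (Theorem \ref{thm:linear} and Proposition \ref{prop:rigid}). The accompanying bound is explicit, holds at all noise levels, and improves \eqref{old} when $q=0$. On a strip of $M$ patches it gives the correct order $M^{5/2}\varepsilon$, where \eqref{old} gives $M^{11/2}\varepsilon$.

\item \textbf{Lower Bounds}: For all $d,q\ge2$ we construct an exactly recoverable framework with $2q+1$ patches on which the rounded output can be wrong by a constant times $\varepsilon^{1/(2^{q-2}+1)}$ (Theorem \ref{thm:lower}). The minimizers of \eqref{ls} have error $O(\varepsilon)$ on these frameworks, so the loss is caused by the relaxation.

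\item \textbf{Rank Test}: A second rank computation certifies exact recovery and linear stability beyond affine rigidity. It accepts the three-patch example for which such a test was requested in \cite[Section 7]{CKS}.
\end{enumerate}

\subsection{Broader Context and Related Work}
Singh and Chaudhury \cite{SC} proved that, under affine rigidity, the SDP is tight for small noise. Iglesias et al.\ \cite{IOK} gave spectral conditions for tightness with missing data. Ling \cite{Ling} obtained near-optimal guarantees for the generalized Procrustes problem, where every patch contains every point and hence $q=0$. Kohli et al.\ \cite{KMC} related non-degenerate minimizers of \eqref{ls} to infinitesimal rigidity, and used the rank condition to analyze spectrally initialized gradient descent under noise. For the related SDP based on distances, Javanmard and Montanari \cite{JM} bounded the error on random geometric graphs. We know of no published error bound for \texttt{GRET-SDP} with $q>0$.

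Our tools come from two other areas. The first is the theory of stress matrices, begun by Connelly \cite{Con}. The generic case of our theorem rests on a result of Gortler and Thurston \cite{GT}. The duality used in Proposition \ref{prop:rigid} is that of universal second-order rigidity, due to Connelly and Gortler \cite{CG2}.

The second is facial reduction \cite{BW}. Sturm \cite{Sturm} showed that each reduction step costs at most a square root in the error bound, and that this is sharp for general semidefinite systems; see \cite{NLL} for recent refinements. Our H\"older estimate follows his argument. Applied directly, it gives the exponent $2^{-q}$, and the block constraints let us save one step. The harder question is whether such behavior occurs for actual patches and survives rounding. Frameworks needing several reduction steps appear in \cite{CG1}, and the five-patch core of our construction is a cone over a ladder resembling the examples there. Tanigawa \cite{Tan} found matrix completion problems on $n$ vertices that need $\lfloor(n-1)/3\rfloor$ steps. Our construction loses essentially one square root for every unit of rank deficiency, and it bounds the error of the final output from below.

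\subsection{Notations}
For a matrix $O$ with $Md$ columns we write $O=[O_1\cdots O_M]$, with blocks of $d$ columns. The $d\times d$ blocks of $G\in\R^{Md\times Md}$ are $G_{ij}$, and $\bd(G)$ is the block-diagonal part of $G$. We put $\sk(H)=(H-H^T)/2$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm sp}$ is the spectral norm. For a subspace $V$, we denote by $\Pi_V$ the orthogonal projector onto $V$, and by $\Sym(V)$ the symmetric matrices with range in $V$. Finally,
\[
O_0=[I_d\cdots I_d],\qquad G_0=O_0^TO_0,\qquad S=\text{the row space of }O_0 .
\]

\subsection{Organization}
Section \ref{sec:sdp} recalls the algorithm. Section \ref{sec:exact} introduces the condition number, and Section \ref{sec:test} the rank test. The stability theorems are in Section \ref{sec:stab}, the examples in Section \ref{sec:ex}, and open questions in Section \ref{sec:disc}. The longer proofs are collected in Section \ref{sec:tech}.

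\section{Semidefinite Relaxation and Rounding}\label{sec:sdp}

The reconstructed cloud does not depend, up to congruence, on the choice of local frames. Following \cite{CKS}, we therefore take the measurements to be
\[
x_{k,i}=\bar x_k+\epsilon_{k,i},\qquad\|\epsilon_{k,i}\|\le\varepsilon .
\]
Our upper bounds involve only the total noise
\[
\nu=\Big(\sum_{(k,i)\in E}\|\epsilon_{k,i}\|^2\Big)^{1/2}\le|E|^{1/2}\varepsilon .
\]

Let $X\in\R^{Md\times|E|}$ have as its column $(k,i)$ the vector with $x_{k,i}$ in block $i$ and zeros elsewhere. Let $J\in\R^{(N+M)\times|E|}$ be the incidence matrix of $\Gamma$, with columns $e_k-e_{N+i}$. Put
\[
L=JJ^T,\qquad\Pi=I-J^TL^\dagger J,\qquad C=X\Pi X^T .
\]
Then $L$ is the Laplacian, $\Pi$ is an orthogonal projector, and $C$ is the \emph{patch-stress matrix}. For any $O\in\R^{n\times Md}$,
\begin{equation}\label{cost}
\Tr(CO^TO)=\|OX\Pi\|^2=\min_{x_k,t_i\in\R^n}\sum_{(k,i)\in E}\|x_k-O_ix_{k,i}-t_i\|^2 .
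\end{equation}
In particular, $C$ is unchanged when the measurements of a patch are translated. We write $X_0$ and $C_0$ for the noiseless matrices.

The algorithm \texttt{GRET-SDP} has four steps.
\begin{enumerate}
\item Find a minimizer $\Gs$ of $\Tr(CG)$ subject to $G\succeq0$ and $\bd(G)=I$.
\item From the top $d$ eigenpairs of $\Gs$, form $\Ws\in\R^{d\times Md}$ such that ${\Ws}^T\Ws$ is a best rank-$d$ approximation of $\Gs$.
\item Let $\Os_i$ be an orthogonal matrix nearest to $\Ws_i$.
\item Return $\Zs=[x_1^\star\cdots x_N^\star\ t_1^\star\cdots t_M^\star]=\Os XJ^TL^\dagger$, which attains the minimum in \eqref{cost} for $O=\Os$.
\end{enumerate}
Our upper bounds hold however ties are broken. With $Z_0=[\bar x_1\cdots\bar x_N\ 0\cdots0]$, the errors before and after rounding are
\[
\gamma=M^{-1/2}\|\Gs-G_0\|,\qquad\eta=\min_{\Theta\in\mathbb O(d)}\|\Zs-\Theta Z_0\| .
\]

Every feasible $G$ factors as $O^TO$, where each $O_i$ is a linear isometry from $\R^d$ into some $\R^n$. Since $OO^T$ is then a sum of $M$ projectors, $\|O\|_{\rm sp}^2\le M$.

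\section{Exact Recovery}\label{sec:exact}

Let $\K$ be the null space of $C_0$. By \eqref{cost}, $(w_1,\dots,w_M)\in\K$ exactly when some function on the points is affine on each $P_i$ with gradient $w_i$. Hence $S\subseteq\K$ and $\dim\K=d+q$. The solutions of the noiseless SDP are the feasible matrices in $\Sym(\K)$, and $G_0$ is one of them. We say that \emph{exact recovery} holds if it is the only one.

The \emph{body graph} joins two points when they share a patch. A placement of the points in some $\R^n$ has the same edge lengths as $\bar x$ if and only if it is isometric on each patch. Thus exact recovery holds if and only if all such placements are congruent, that is, the body graph is universally rigid \cite{CKS}.

The following quantity measures how firmly the constraints hold the solution at $G_0$.

\begin{definition}[Condition Number]
For a subspace $V$ with $S\subseteq V\subseteq\K$, let
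\[
\T(V)=\{\Delta\in\Sym(V):v^T\Delta v\ge0\text{ for all }v\perp S\},
\]
\[
\kappa(V)=\sup_{0\ne\Delta\in\T(V)}\frac{\|\Delta\|}{\sqrt M\,\|\bd(\Delta)\|},\qquad
\chi(V)=\max_i\sqrt{M\|(\Pi_V)_{ii}\|_{\rm sp}} .
\]
We abbreviate $\kappa=\kappa(\K)$ and $\chi=\chi(\K)$.
\end{definition}

We have $\kappa(V)\ge1$ and $1\le\chi(V)\le\sqrt M$. If $q=0$, all blocks of any $\Delta\in\Sym(\K)$ are equal, and $\kappa=\chi=1$. By compactness, $\kappa(V)$ is finite if and only if no nonzero element of $\T(V)$ has zero diagonal blocks. In particular, $\kappa<\infty$ implies exact recovery, since $G-G_0\in\T(\K)$ for every noiseless solution $G$.

The cone $\T(\K)$ consists of the matrices
\begin{equation}\label{param}
\Delta=O_0^TU+U^TO_0+Y^TY,\qquad\text{the rows of $U$ and $Y$ lying in }\K,
\end{equation}
and one can always arrange that $\sum_iY_i=0$. Indeed, such matrices belong to $\T(\K)$. Conversely, given $\Delta$, take $U=M^{-1}O_0\Delta(I-\Pi_S/2)$ and $Y^TY=(I-\Pi_S)\Delta(I-\Pi_S)$.

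To interpret $\kappa$, we recall two notions for the body graph. A \emph{stress matrix} is a sum $\Omega=\sum\omega_{kl}(e_k-e_l)(e_k-e_l)^T$ over its edges such that $[\bar x_1\cdots\bar x_N]\Omega=0$. The graph is \emph{infinitesimally rigid} if every $u_1,\dots,u_N\in\R^d$ satisfying $\langle\bar x_k-\bar x_l,u_k-u_l\rangle=0$ on the edges has the form $u_k=H\bar x_k+b$ with $H$ skew-symmetric.

\begin{proposition}[Finiteness of $\kappa$]\label{prop:rigid}
We have $\kappa<\infty$ if and only if the body graph is infinitesimally rigid and has a positive semidefinite stress matrix of rank $N-d-1$.
\end{proposition}

The proof is in Section \ref{pf:rigid}. We call the points \emph{generic} if their coordinates, before centering, are algebraically independent over $\mathbb Q$. Almost every configuration is generic.

\begin{corollary}\label{cor:generic}
For generic points, exact recovery holds if and only if $\kappa<\infty$.
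\end{corollary}

\begin{proof}
Suppose that exact recovery holds, so that the body graph is universally rigid. A generic rigid framework is infinitesimally rigid \cite{AR}. A generic universally rigid framework on $N\ge d+2$ points has a positive semidefinite stress matrix of rank $N-d-1$ \cite{GT}. For $N=d+1$, take $\Omega=0$. Now apply Proposition \ref{prop:rigid}. The converse was noted above.
\end{proof}

\section{Rank Test}\label{sec:test}

Let the rows of $\Psi\in\R^{(d+q)\times Md}$ be an orthonormal basis of $\K$. The test accepts the framework if the linear map
\begin{equation}\label{test}
H\longmapsto(\Psi_1^TH\Psi_1,\dots,\Psi_M^TH\Psi_M)
\end{equation}
is injective on symmetric matrices of order $d+q$. Equivalently, $\bd$ is injective on $\Sym(\K)$. This is an analogue, for the null space of $C_0$, of the conic-at-infinity condition and the strong Arnold property \cite{CG1,LV}.

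The test uses only linear algebra. If \eqref{test} has least singular value $s_{\min}>0$, then $\kappa\le1/(\sqrt M s_{\min})$. Acceptance therefore certifies exact recovery and, by Theorem \ref{thm:linear} below, an explicit linear error bound.

\begin{lemma}[One extra dimension]\label{lem:one}
Suppose that exact recovery holds, $S\subseteq V\subseteq\K$, and $\dim V\le d+1$. Then $\bd$ is injective on $\Sym(V)$, and so $\kappa(V)<\infty$.
\end{lemma}

\begin{proof}
The case $V=S$ is clear. Otherwise $V=S\oplus\R w$, where $w\ne0$ and $\sum_iw_i=0$. Suppose that
\[
\Delta=O_0^THO_0+O_0^Tbw^T+wb^TO_0+\tau ww^T
\]
has zero diagonal blocks. After a change of sign, $\tau\ge0$. If $\tau>0$, then the matrix $\left[\begin{smallmatrix}I+tH&tb\\ tb^T&t\tau\end{smallmatrix}\right]$ is positive definite for small $t>0$, and $G_0+t\Delta$ is a second noiseless solution. Hence $\tau=0$, and $H+bw_i^T+w_ib^T=0$ for all $i$. Summing over $i$ gives $H=0$. Since some $w_i$ is nonzero, $b=0$.
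\end{proof}

So for $q\le1$ the test decides exact recovery. The universally rigid three-patch example of \cite[Section 6]{CKS} has $d=2$ and $\mathrm{rank}(C_0)=3$. It has $q=1$, and is therefore accepted.

\section{Stability Analysis}\label{sec:stab}

We can now state the main results.

\begin{theorem}[Stability for every rank]\label{thm:main}
Suppose that exact recovery holds. Let $\alpha=1$ if the points are generic or $q\le1$, and let $\alpha=2^{1-q}$ otherwise. There is a constant $K$, depending only on the framework, such that for all measurements
\[
\gamma\le K\nu^\alpha\qquad\text{and}\qquad\eta\le K(\nu^\alpha+\nu).
\]
\end{theorem}

The hypothesis cannot be weakened, because the first bound at $\nu=0$ is exact recovery.

For the next statement, let $c_i$ be the centroid of $P_i$, and put
\[
\sigma^2=\max_i\Big\|\sum_{k\in P_i}(\bar x_k-c_i)(\bar x_k-c_i)^T\Big\|_{\rm sp}.
\]
Let $\bar\gamma(\nu)$ be the supremum of $\gamma$ over all measurements with total noise at most $\nu$ and all solutions $\Gs$.

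\begin{theorem}[Linear stability]\label{thm:linear}
\textup{(a)} If $\kappa<\infty$, then for all measurements $\gamma\le7\kappa\chi\mu^{-1/2}\nu$ and
\begin{equation}\label{new}
\eta\le\Big[\frac{40\kappa\chi}{\sqrt\mu}\Big(2R+\frac{\sigma}{\sqrt{\lambda_2}}\Big)+\frac1{\sqrt{\lambda_2}}\Big]\nu .
\end{equation}
Moreover, $\liminf_{\nu\to0}\bar\gamma(\nu)/\nu\ge2(\kappa-1)/\sigma$.

\textup{(b)} If $\kappa=\infty$, there is $c>0$ such that $\bar\gamma(\nu)\ge c\sqrt\nu$ for all small $\nu$.
\end{theorem}

To compare \eqref{new} with \eqref{old}, let $q=0$, so that $\kappa\chi=1$. We have $\sigma^2\le NR^2$. Since $\Gamma$ is not a complete graph, $\lambda_2$ is at most its minimum degree \cite{Fie}, and so $\lambda_2\le\min(N,|E|/N)\le|E|^{1/2}$. Thus \eqref{new} implies
\[
\eta\le\frac{|E|^{1/2}}{\lambda_2}\Big[120\sqrt{|E|}\,\mu^{-1/2}R+\sqrt N\Big]\varepsilon .
\]
Both terms are smaller than those of \eqref{old}, the first by a factor of at least $d\sqrt N/3$.

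\begin{theorem}[Lower bound]\label{thm:lower}
For all $d\ge2$ and $q\ge2$ there is a framework in $\R^d$ with $2q+1$ patches and rank deficiency $q$, for which exact recovery holds and the body graph is infinitesimally rigid. For this framework there is $c>0$ such that the following hold for all small $\varepsilon$.

\textup{(a)} For some measurements of noise level at most $\varepsilon$, some solution $\Gs$ gives
\[
\eta\ge c\,\varepsilon^{1/(2^{q-2}+1)} .
\]

\textup{(b)} If $q\ge3$, then for some measurements of noise level at most $\varepsilon$, every solution $\Gs$ gives
\[
\eta\ge c\,\varepsilon^{1/(2^{q-3}+1)} .
\]
\end{theorem}

Thus, for $d,q\ge2$, the best exponent $\alpha_q$ valid for all exactly recoverable frameworks of deficiency $q$ satisfies
\begin{equation}\label{range}
\frac1{2^{q-1}}\le\alpha_q\le\frac1{2^{q-2}+1}.
\end{equation}
In particular $\alpha_2=1/2$. By (b), no rule for choosing among the SDP solutions avoids an exponentially small exponent.

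We prove Theorems \ref{thm:main} and \ref{thm:linear} in the remainder of this section, and Theorem \ref{thm:lower} in Section \ref{pf:lower}. The first lemma, proved in Section \ref{pf:round}, reduces the upper bounds to estimates of $\gamma$.

\begin{lemma}[Rounding]\label{lem:round}
There is $\Theta\in\mathbb O(d)$ such that
\[
\|\Ws-\Theta O_0\|\le2\sqrt2\,\gamma,\qquad\|\Os-\Theta O_0\|\le4\sqrt2\,\gamma,
\]
and
\[
\eta\le4\sqrt2\,(2R+\sigma\lambda_2^{-1/2})\gamma+\lambda_2^{-1/2}\nu .
\]
Furthermore, for fixed $M,d$ and each $i$, as $\gamma\to0$,
\begin{equation}\label{first}
\sum_j\sk(\Gs_{ij})=\Theta^T\sum_j(\Os_j-\Os_i)+O(\gamma^2).
\end{equation}
\end{lemma}

For a feasible $G=O^TO$ and a subspace $V$, put $r_V=\|O(I-\Pi_V)\|$. The next estimate is essentially the comparison of objective values made in \cite{CKS}.

\begin{lemma}[Residual]\label{lem:res}
If $C_0\neq0$, then $r_\K\le2\nu/\sqrt\mu$ for $G=\Gs$.
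\end{lemma}

\begin{proof}
The blocks of $O$ and $O_0$ are isometries, so $\|O(X-X_0)\|=\|O_0(X-X_0)\|=\nu$. By optimality and $O_0X_0\Pi=0$,
\[
\sqrt\mu\,r_\K\le\|OX_0\Pi\|\le\|OX\Pi\|+\nu\le\|O_0X\Pi\|+\nu\le2\nu.\qedhere
\]
\end{proof}

Exact recovery forces $C_0\ne0$, since otherwise $G=I$ would be a second solution.

\begin{lemma}[Projection]\label{lem:proj}
Let $G$ be feasible, let $S\subseteq V\subseteq\K$, and put $\Delta=\Pi_VG\Pi_V-G_0$. Then $\Delta\in\T(V)$ and $\|\bd(\Delta)\|\le(1+\chi(V))r_V$. If $\kappa(V)<\infty$, then
\[
M^{-1/2}\|G-G_0\|\le\tfrac72\kappa(V)\chi(V)\,r_V .
\]
\end{lemma}

\begin{proof}
Since $G_0$ vanishes on $S^\perp$, we have $\Delta\in\T(V)$. Write $O=F+F'$ with $F=O\Pi_V$, so that $\|F'\|=r_V$. Then
\[
\|F_i\|_{\rm sp}\le\|O\|_{\rm sp}\|(\Pi_V)_{ii}\|_{\rm sp}^{1/2}\le\chi(V)
\]
and
\[
\Delta_{ii}=F_i^TF_i-O_i^TO_i=-F_i^TF_i'-F_i'^TO_i .
\]
This gives the bound on $\bd(\Delta)$. Next,
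\[
\|G-\Pi_VG\Pi_V\|^2\le2\|G(I-\Pi_V)\|^2=2\|O^TF'\|^2\le2Mr_V^2 .
\]
Hence $M^{-1/2}\|G-G_0\|\le[\sqrt2+\kappa(V)(1+\chi(V))]r_V$. The claim follows from $\kappa(V),\chi(V)\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
Lemmas \ref{lem:res} and \ref{lem:proj} give the bound on $\gamma$. Lemma \ref{lem:round} then gives \eqref{new}, since $28\sqrt2<40$.

For the lower bounds we strain each patch slightly. Take a nonzero $\Delta$ as in \eqref{param}. For small $t>0$, let
\[
G_t=(O_0+tU)^T(O_0+tU)+tY^TY=G_0+t\Delta+O(t^2),
\]
\[
\Lambda=\bd(G_t)^{1/2}=I+\tfrac t2\bd(\Delta)+O(t^2).
\]
Use the measurements $x_{k,i}=c_i+\Lambda_{ii}(\bar x_k-c_i)$, for which $C=\Lambda C_0\Lambda$. The matrix $\Gs=\Lambda^{-1}G_t\Lambda^{-1}$ is feasible. Its cost is $\Tr(C_0G_t)=0$, so it is a solution. We have
\[
\Gs-G_0=t\Delta-\tfrac t2\big(\bd(\Delta)G_0+G_0\bd(\Delta)\big)+O(t^2),
\]
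and $\|\bd(\Delta)G_0\|=\sqrt M\|\bd(\Delta)\|$. Therefore
\[
\nu\le\tfrac12\sigma t\|\bd(\Delta)\|+O(t^2),\qquad
\gamma\ge t\big(M^{-1/2}\|\Delta\|-\|\bd(\Delta)\|\big)-O(t^2).
\]
If $\kappa<\infty$, a matrix $\Delta$ attaining $\kappa$ completes the proof of (a). If $\kappa=\infty$, choose $\Delta$ with $\bd(\Delta)=0$. Then $\nu=O(t^2)$ while $\gamma$ is of order $t$, which proves (b).\qed

\subsection{Proof of Theorem \ref{thm:main}}
The generic case follows from Corollary \ref{cor:generic} and Theorem \ref{thm:linear}. For the rest, we claim that if $S\subseteq V\subseteq\K$ and $\dim V=d+m$, then
\begin{equation}\label{ind}
\|G-G_0\|\le K_V\,r_V^{\min(1,\,2^{1-m})}\qquad\text{for all feasible }G .
\end{equation}
The theorem follows by taking $V=\K$ and applying Lemmas \ref{lem:res} and \ref{lem:round}.

For $m\le1$, the claim follows from Lemmas \ref{lem:one} and \ref{lem:proj}. Let $m\ge2$, and let $\mathcal N$ be the kernel of $\bd$ on $\Sym(V)$. By exact recovery, the affine space $G_0+\mathcal N$ misses the open cone of matrices that are positive definite on $V$. A separating hyperplane gives a nonzero $\Omega\in\Sym(V)$ with
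\[
\Omega\succeq0,\qquad\Omega\perp\mathcal N,\qquad\Tr(\Omega G_0)\le0 .
\]
Thus $\Omega$ vanishes on $S$. Let $w$ be a unit eigenvector of $\Omega$ with eigenvalue $\lambda>0$. Then $w\in V$ and $w\perp S$.

Since $\Omega\perp\mathcal N$, there is $K'$ such that $|\Tr(\Omega\Delta)|\le K'\|\bd(\Delta)\|$ on $\Sym(V)$. With $\Delta$ as in Lemma \ref{lem:proj},
\[
\lambda\|Ow\|^2\le\Tr(\Omega G)=\Tr(\Omega\Delta)\le K'(1+\chi(V))r_V .
\]
The subspace $V'=V\cap w^\perp$ contains $S$ and has dimension $d+m-1$. As $r_V\le\sqrt{Md}$, we obtain
\[
r_{V'}^2=r_V^2+\|Ow\|^2\le K''r_V,
\]
with $K''$ independent of $G$. So \eqref{ind} for $V'$ implies \eqref{ind} for $V$.\qed

\section{Examples}\label{sec:ex}

\textbf{Example 1} (a strip). Take the points $(j,0),(j,1)$ for $0\le j\le M+1$, translated so as to be centered. Let $P_i$ consist of the six points with $|j-i|\le1$. Consecutive patches share a unit square, and each point lies in at most three patches. Hence $w^TC_0w\asymp\sum_i\|w_{i+1}-w_i\|^2$ by \eqref{cost}, and
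\[
q=0,\qquad\mu\asymp\lambda_2\asymp M^{-2},\qquad R\asymp N\asymp|E|\asymp M,\qquad\sigma\asymp1 .
\]
The bound \eqref{old} has order $M^{11/2}\varepsilon$, and \eqref{new} has order $M^{5/2}\varepsilon$.

The latter order is attained. The field $u(a,b)=(-ab,a^2/2)$ has bounded second derivatives, and its derivative is skew-symmetric on the line $b=0$. On each patch it is therefore within $O(1)$ of an infinitesimal rigid motion, uniformly in $M$. For $t\le t_0(M)$, each patch of the bent cloud $\bar x_k+tu(\bar x_k)$ is thus congruent to an $O(t)$ perturbation of the original patch. Given these perturbations as measurements, the algorithm returns the bent cloud. Its distance from the congruent copies of $\bar x$ is at least a constant times $M^{5/2}t$, because on our points $a^2$ is at distance $\asymp M^{5/2}$ from the affine functions.

\medskip
\textbf{Example 2} (generic points, large $q$). Start from a patch $\{\bar x_1,\dots,\bar x_{d+1}\}$. For each of $q$ further points $v$, add the patches $\{v,\bar x_1,\dots,\bar x_d\}$ and $\{v,\bar x_2,\dots,\bar x_{d+1}\}$. Take all points generic. Every patch is a simplex, so every function is affine on each patch, and the deficiency is $q$. Each $v$ is fixed in every dimension by its distances to the first patch, so exact recovery holds. Theorem \ref{thm:main} gives $\eta=O(\varepsilon)$, whereas \eqref{old} does not apply for any $q\ge1$.

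\medskip
\textbf{Example 3} (the frameworks of Theorem \ref{thm:lower}). Let $d=2$ and $s=q-2$. All patches will contain a common point $o$, from which we measure coordinates. Define the vectors
\[
b_-=(-2,1),\quad b_0=(0,1),\quad b_+=(2,1),\qquad a_\bullet=b_\bullet+e_1\quad(\bullet\in\{-,0,+\}).
\]
Begin with four patches, which we call \emph{sides}:
\[
A=\{o,a_-,a_+\},\quad D_+=\{o,a_+,b_+\},\quad B=\{o,b_+,b_0,b_-\},\quad D_-=\{o,b_-,a_-\}.
\]
In this cyclic order, consecutive sides share $o$ and one of the \emph{corners} $a_+,b_+,b_-,a_-$.

We now wind a chain of triangles around the sides. Let $Q_0,\dots,Q_s$ run through the sides in cyclic order, ending with $Q_s=A$. For $j<s$, let $p_j$ be the corner shared by $Q_j$ and $Q_{j+1}$, and put $p_s=a_0$. Then $p_j-p_{j-1}$ is a nonzero multiple of $e_1$ for $1\le j\le s$. Introduce the points
\[
v_j=(j+2)p_j\quad(0\le j\le s),\qquad g_j=je_1\quad(1\le j\le s).
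\]
The scalar factors serve only to keep the points distinct. Add $v_0$ to the side $Q_0$, and $g_j$ to the side $Q_j$. Then add the patches
\[
T_j=\{o,v_{j-1},v_j\},\quad T_j'=\{o,g_j,v_j\}\quad(1\le j\le s),\qquad T_{s+1}=\{o,v_s,b_0\}.
\]
There are $2s+5=2q+1$ patches. For $d>2$, also put the points $e_3,\dots,e_d$ into every patch. Finally, give each patch $d+1$ affinely independent \emph{private} points, which belong to no other patch. By \eqref{cost}, private points do not affect $C$.

The proof in Section \ref{pf:lower} follows this mechanism. In $\R^4$, the sides can fold by angles of order $\sqrt t$ while $B$ turns by an angle of order $t$ relative to $A$. This creates a mismatch of order $t^2$ in $T_{s+1}$. Each link of the chain absorbs a mismatch $\zeta$ and passes on one of order $\zeta^2/t$. What is left after $s$ links has order $t^{2^s+1}$, and is hidden in the noise.

The unrelaxed problem \eqref{ls} is linearly stable on these frameworks. Let $O\in\mathbb O(d)^M$ be a minimizer, normalized by $O_1=I$. As in Lemma \ref{lem:res}, $\|OX_0\Pi\|\le2\nu$, so exact recovery gives $O\to O_0$ as $\nu\to0$. Suppose that $\|O-O_0\|/\nu\to\infty$ along a sequence. A limit point of $(O-O_0)/\|O-O_0\|$ then has rows in $\K$, skew-symmetric blocks, and first block zero. This contradicts infinitesimal rigidity. Hence the transforms, and with them the points, have error $O(\nu)$.

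\section{Discussion}\label{sec:disc}

Three questions are left open.
\begin{enumerate}
\item \textbf{The Exact Exponent}. For $q\ge3$, the two sides of \eqref{range} differ by a factor of less than two. We have not determined $\alpha_q$ in these cases.

\item \textbf{Effect of Rounding}. The necessity of $\kappa<\infty$ in Theorem \ref{thm:linear} concerns the SDP solution. Rounding can remove some errors, as happens for $d=1$, where it returns signs. It does not remove them in Example 3. It would be useful to characterize linear stability of the rounded output for non-generic points.

\item \textbf{Size of the Constants}. The constant in the H\"older case of Theorem \ref{thm:main} is not explicit. In the linear case, one would like to estimate $\kappa$ for natural random patch systems that are not affinely rigid.
\end{enumerate}

\section{Technical proofs}\label{sec:tech}

\subsection{Proof of Proposition \ref{prop:rigid}}\label{pf:rigid}
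For vectors $u_k\in\R^d$ and $y_k\in\R^n$, consider the equations
\begin{equation}\label{second}
2\langle\bar x_k-\bar x_l,u_k-u_l\rangle+\|y_k-y_l\|^2=0\qquad\text{on the edges of the body graph}.
\end{equation}
Suppose that a matrix \eqref{param} has zero diagonal blocks. Then functions $u,y$ with gradients $U_i,Y_i$ on $P_i$ exist and solve \eqref{second}.

Every solution of \eqref{second} arises in this way. To see this, fix a patch, and subtract constants so that $\bar x,u,y$ vanish at one of its points. Polarization gives
\[
\langle\bar x_k,u_l\rangle+\langle\bar x_l,u_k\rangle+\langle y_k,y_l\rangle=0\qquad(k,l\in P_i).
\]
Let $\sum\beta_k\bar x_k=0$. Summing against $\beta_k\beta_l$ gives $\sum\beta_ky_k=0$. Summing against $\beta_k$ alone then gives $\sum\beta_ku_k=0$, since the $\bar x_l$ span $\R^d$. So $u$ and $y$ are affine on $P_i$, and their gradients satisfy $U_i+U_i^T+Y_i^TY_i=0$.

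Now assume infinitesimal rigidity, and let $\Omega\succeq0$ be a stress matrix of rank $N-d-1$. Its null space consists of the affine functions of $\bar x$. Let $\Delta$ be as in \eqref{param}, with $\bd(\Delta)=0$ and $\sum Y_i=0$. Summing \eqref{second} against $\omega_{kl}$ gives $\Tr(y\Omega y^T)=0$, where $y=[y_1\cdots y_N]$. Hence $y$ is affine, the $Y_i$ are equal, and $Y=0$. Infinitesimal rigidity then shows that all $U_i$ equal one skew-symmetric matrix. So $\Delta=0$, and $\kappa<\infty$.

Conversely, let $\kappa<\infty$, so that every solution of \eqref{second} has $\Delta=0$. For $y=0$ this says that $U_j+U_i^T=0$ for all $i,j$. As $\Gamma$ is connected, infinitesimal rigidity follows. For general $y$ it shows that $Y$ vanishes on $S^\perp$. Thus the $Y_i$ are equal, and $y$ is affine.

Let $\mathcal V\subseteq\R^N$ be the orthogonal complement of the affine functions. It has dimension $N-d-1$, and we may assume that it is nonzero. The stress matrices form a subspace of $\Sym(\mathcal V)$. Suppose that none is positive definite on $\mathcal V$. By separation, some nonzero matrix $y^Ty\in\Sym(\mathcal V)$ is orthogonal to all of them. The edge vector $(\|y_k-y_l\|^2)$ is then orthogonal to the weights $\omega$ of every stress matrix. These weights form the orthogonal complement of the range of
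\[
u\mapsto(\langle\bar x_k-\bar x_l,u_k-u_l\rangle).
\]
Hence \eqref{second} holds for some $u$, and $y$ is affine. Since its rows lie in $\mathcal V$, we get $y=0$, a contradiction.\qed

\subsection{Proof of Lemma \ref{lem:round}}\label{pf:round}
The first estimate is a Procrustes inequality of a familiar kind \cite{CKS,Tu}. By best approximation,
\[
\|\Gs-{\Ws}^T\Ws\|\le\sqrt M\gamma,\qquad\|{\Ws}^T\Ws-G_0\|\le2\sqrt M\gamma .
\]
Using the polar decomposition, choose $\Theta$ so that $W=\Theta^T\Ws$ has the form $W=HO_0+Y$, with $H\succeq0$ and $YO_0^T=0$. Then $WW^T=MH^2+YY^T$ and $\|Y\|_{\rm sp}\le\sqrt M$. Expanding the squares gives
\[
\|W^TW-G_0\|^2=\|WW^T-MI\|^2+2M\|Y\|^2 .
\]
Also,
\[
M\|H-I\|\le M\|H^2-I\|\le\|WW^T-MI\|+\sqrt M\|Y\| .
\]
Therefore
\begin{align*}
M\|W-O_0\|^2&=M^2\|H-I\|^2+M\|Y\|^2\\
&\le2\|WW^T-MI\|^2+3M\|Y\|^2\le2\|W^TW-G_0\|^2\le8M\gamma^2 .
\end{align*}
This is the first estimate. The second follows from $\|\Os_i-\Ws_i\|\le\|\Theta-\Ws_i\|$.

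Put $\delta=\|\Os-\Theta O_0\|$. Since $Z_0$ is centered and $Z_0J=O_0X_0$, we have
\[
\Zs-\Theta Z_0=(\Os X-\Theta O_0X_0)J^TL^\dagger .
\]
Column $(k,i)$ of the matrix in parentheses is
\[
(\Os_i-\Theta)(\bar x_k-c_i)+\Os_i\epsilon_{k,i}+(\Os_i-\Theta)c_i .
\]
The first two terms form matrices of norm at most $\sigma\delta$ and $\nu$, and $\|J^TL^\dagger\|_{\rm sp}=\lambda_2^{-1/2}$. The third forms the matrix $Z'J$, where the first $N$ columns of $Z'$ vanish and column $N+i$ is $-(\Os_i-\Theta)c_i$. It contributes $\|Z'LL^\dagger\|\le\|Z'\|\le2R\delta$. This proves the bound on $\eta$.

For \eqref{first}, write $W=O_0+U$, so that $U=O(\gamma)$. The matrix $\Gs-W^TW$ is $O(\gamma)$ and annihilates $W^T$. Its product with $O_0^T=W^T-U^T$ is therefore $O(\gamma^2)$. Consequently
\[
\sum_j\Gs_{ij}=\sum_j(I+U_i^T+U_j)+O(\gamma^2).
\]
The orthogonal polar factor of $I+U_j$ is $\Theta^T\Os_j=I+\sk(U_j)+O(\gamma^2)$. Taking skew-symmetric parts in the last display gives \eqref{first}.\qed

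\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
We use Example 3, first with $d=2$. Asymptotic notation refers to a parameter $t\downarrow0$. All estimates are uniform over the solutions considered, with constants that depend only on the framework.

\medskip
\emph{Step 1: rank and infinitesimal rigidity.} Consider functions that vanish at $o$ and are linear on each patch. The gradients on $A$ and $B$ can be chosen freely, and they determine those on $D_\pm$. The values at $v_1,\dots,v_s$ are also free, because the triangles impose no condition. So $\dim\K=4+s=2+q$.

Call two patches \emph{hinged} if they share $d$ affinely independent points. An infinitesimal flex restricts to an infinitesimal rigid motion on each patch, and these motions agree on hinged patches. The hinges $A$--$D_\pm$--$B$, $Q_j$--$T_j'$--$T_j$ and $B$--$T_{s+1}$ connect all patches. Hence the body graph is infinitesimally rigid.

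\medskip
\emph{Step 2: solutions of zero cost.} Put $p_{s+1}=-b_0$. We perturb only the patches $T_j$, for $1\le j\le s+1$. In $T_j$, rotate the last listed point about $o$, by the small angle for which the rotated $p_j$ has inner product $\langle p_{j-1},p_j\rangle-\xi_j$ with $p_{j-1}$. Since $p_{j-1}$ and $p_j$ are linearly independent, this is possible for small $\xi_j$, and the noise level is $O(\max_j|\xi_j|)$.

By \eqref{cost}, a feasible matrix of zero cost is a placement of the points in some $\R^n$ that is isometric on each measured patch. Place $o$ at the origin. Write $O_P$ for the linear isometry of a patch $P$, call its range the \emph{plane} of $P$, and let $O_{(j)}=O_{Q_j}$.

Given $O_A$ and $O_B$, put $\Phi=O_A^TO_B$. The isometries of $D_\pm$ exist if and only if $a_\pm^T(\Phi-I)b_\pm=0$. These two independent equations say that
\begin{equation}\label{Phi}
\Phi=I+\theta H_1-\tau H_2,\qquad
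H_1=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad
H_2=\begin{bmatrix}1&0\\-1&-4\end{bmatrix},
\end{equation}
for some $\theta,\tau\in\R$. Indeed, for $b=(\beta,1)$ and $a=b+e_1$ we have $a^TH_1b=0$ and $a^TH_2b=\beta^2-4$.

Let $(j+2)y_j$ be the position of $v_j$, so that $y_0=O_{(0)}p_0$, and put $y_{s+1}=-O_Bb_0$. The remaining conditions for zero cost come from the triangles:
\begin{align}
\|y_j\|=\|p_j\|,\qquad\langle y_j,O_{(j)}e_1\rangle&=\langle p_j,e_1\rangle&&(1\le j\le s),\label{c1}\\
\langle y_{j-1},y_j\rangle&=\langle p_{j-1},p_j\rangle-\xi_j&&(1\le j\le s+1).\label{c2}
\end{align}
Define
\[
z_j=y_j-O_{(j)}p_j\quad(0\le j\le s),\qquad z_{s+1}=2(O_B-O_A)e_1 .
\]
Then $z_0=0$ and $\|z_{s+1}\|^2=8\tau$. We claim that, given \eqref{Phi} and \eqref{c1}, condition \eqref{c2} is equivalent to
\begin{equation}\label{rec}
\tfrac12\|z_j\|^2=\langle z_{j-1},y_j\rangle+\xi_j\qquad(1\le j\le s+1).
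\end{equation}
For $j\le s$, the sides $Q_{j-1}$ and $Q_j$ share the corner $p_{j-1}$, so $y_{j-1}=O_{(j)}p_{j-1}+z_{j-1}$. Since $p_{j-1}-p_j\in\R e_1$, condition \eqref{c1} gives
\[
\langle O_{(j)}p_{j-1},y_j\rangle=\langle p_{j-1},p_j\rangle-\tfrac12\|z_j\|^2 .
\]
For $j=s+1$, we have $y_s=O_Aa_0+z_s$ and
\[
\langle O_Aa_0,y_{s+1}\rangle=-a_0^T\Phi b_0=\langle p_s,p_{s+1}\rangle-4\tau .
\]
This proves the claim.

If all $\xi_j$ vanish, then \eqref{rec} gives $z_1=\dots=z_{s+1}=0$. Thus $\tau=0$ and $\Phi e_1=e_1$, which forces $\theta=0$. So $O_A=O_B$, and all the isometries coincide. Exact recovery therefore holds.

\medskip
\emph{Step 3: choice of the noise.} Take $\theta=t$ and $\tau=t^2$ in \eqref{Phi}. Then
\[
I-\Phi^T\Phi=\begin{bmatrix}t^2+O(t^3)&O(t^2)\\O(t^2)&2t+O(t^2)\end{bmatrix}
\]
is positive definite for small $t$. So $\Phi$ is realized in $\R^4$ by
\[
O_A=\begin{bmatrix}I\\0\end{bmatrix},\qquad O_B=\begin{bmatrix}\Phi\\(I-\Phi^T\Phi)^{1/2}\end{bmatrix}.
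\]
Both $I-\Phi^T\Phi$ and $I-\Phi\Phi^T$ equal $2te_2e_2^T+O(t^2)$. Hence each $O_Bb_\bullet$ is at distance $\asymp\sqrt t$ from the plane of $A$, and each $O_Aa_\bullet$ is at distance $\asymp\sqrt t$ from the plane of $B$.

The planes of two consecutive sides meet along the image of their common corner $p$, at some angle $\psi$. The image of a vector $v$ in either plane is at distance $\mathrm{dist}(v,\R p)\sin\psi$ from the other plane. Taking $v=b_\pm$ and $v=a_\pm$ in $D_\pm$, we find that $\sin\psi\asymp\sqrt t$ at all four corners. It follows that $O_{(j+1)}p_{j+1}$ is at distance $\asymp\sqrt t$ from the plane of $Q_j$ for $j<s$. The same holds for $y_{s+1}$ and the plane of $Q_s=A$.

We choose $y_s,y_{s-1},\dots,y_1$ in turn. Suppose that $y_{j+1}$ is given and $\|z_{j+1}\|=o(\sqrt t)$, as is the case for $j=s$. The component $w$ of $y_{j+1}$ normal to the plane of $Q_j$ then has norm $\asymp\sqrt t$. Set
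\[
z_j=(\cos\phi-1)\,O_{(j)}e_2+\sin\phi\,\frac{w}{\|w\|}.
\]
Since the second coordinate of $p_j$ is $1$, the vector $y_j=O_{(j)}p_j+z_j$ satisfies \eqref{c1}. Moreover,
\[
\langle z_j,y_{j+1}\rangle=\phi\|w\|+O(\phi^2).
\]
Let $\zeta>0$ with $\zeta=o(t)$. By the intermediate value theorem, some $\phi$ between $\zeta/(2\|w\|)$ and $2\zeta/\|w\|$ gives
\begin{equation}\label{link}
\langle z_j,y_{j+1}\rangle=\zeta,\qquad\|z_j\|\asymp\zeta/\sqrt t=o(\sqrt t).
\end{equation}

For (a), take $\zeta=\frac12\|z_{j+1}\|^2$ at every stage. Starting from $\|z_{s+1}\|^2=8t^2$, we obtain
\[
\|z_j\|^2\asymp t^{1+2^{s+1-j}}\qquad(1\le j\le s+1).
\]
Then \eqref{rec} holds with $\xi_1=\frac12\|z_1\|^2$ and all other $\xi_j$ zero. The noise level is $O(t^{1+2^s})$.

For (b), where $s\ge1$, change only the last stage, taking $\zeta=\|z_2\|^2$ for $j=1$. Then \eqref{rec} holds with $\xi_1=\frac12\|z_1\|^2$, $\xi_2=-\frac12\|z_2\|^2$, and all other $\xi_j$ zero. The noise level is $O(t^{1+2^{s-1}})$, and \eqref{link} gives
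\begin{equation}\label{force}
\xi_1=o(t),\qquad|\xi_2|\asymp\sqrt{t\,\xi_1}.
\end{equation}

In both cases the noise level is $O(t^2)$, and we have found a feasible matrix of zero cost. It is optimal, and every solution of the SDP has zero cost.

\medskip
\emph{Step 4: the solutions are folded.} For a solution of the SDP, let $h=\|O_B-O_A\|$. By \eqref{Phi},
\[
h^2=2\Tr(I-\Phi)=2\theta-6\tau,
\]
and $h\to0$ by Theorem \ref{thm:main}. We claim that
\begin{equation}\label{fold}
h^2\gtrsim t,\qquad\|z_j\|=o(h)\quad(1\le j\le s+1),
\end{equation}
for the constructed solution in case (a), and for every solution in case (b). In case (a) this is immediate from Step 3.

Consider any solution in case (b). The isometries of all four sides are within $O(h)$ of $O_A$, as one sees by evaluating them at the corners. For $1\le j\le s$, condition \eqref{c1} shows that the projection of $z_j$ onto the plane of $Q_j$ is $-\frac12\|z_j\|^2O_{(j)}e_2$. The bounded vector $y_{j+1}$ lies within $O(h+\|z_{j+1}\|)$ of that plane. Hence
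\[
|\langle z_j,y_{j+1}\rangle|\lesssim\|z_j\|\,(h+\|z_j\|+\|z_{j+1}\|).
\]
Insert this into \eqref{rec}, use $\xi_{j+1}\le0$, and absorb the last term by Young's inequality. We get
\begin{equation}\label{grow}
\|z_{j+1}\|^2\lesssim\|z_j\|\,(h+\|z_j\|).
\end{equation}
The last two displays and \eqref{rec} also give
\[
|\xi_2|\le\langle z_1,y_2\rangle\lesssim\|z_1\|(h+\|z_1\|).
\]
Since $\|z_1\|^2=2\xi_1$, it follows from \eqref{force} that $h\gtrsim\sqrt t$ and $\|z_1\|=o(h)$. Induction using \eqref{grow} proves \eqref{fold}.

\medskip
\emph{Step 5: the error survives rounding.} Assume \eqref{fold}. Then $\tau=o(h^2)$, $\theta=h^2/2+o(h^2)$, and the noise level is $o(h^2)$. Evaluate the isometry of each triangle at its two vertices other than $o$. This shows that $O_{T_j}$ and $O_{T_j'}$ are within $o(h)$ of $O_{(j)}$ for $j\le s$, and that every $O_P$ is within $O(h)$ of $O_A$.

For patches $P,P'$, let $\rho(P,P')=\sk(O_P^TO_{P'})$. If they share a point $p\ne o$, then $(O_P-O_{P'})p=o(h^2)$. In an orthogonal basis containing $p$, both off-diagonal entries of $O_P^TO_{P'}$ are then $o(h^2)$. So $\rho(P,P')=o(h^2)$ for hinged patches. We also have the identity
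\begin{equation}\label{cocycle}
\rho(P,P'')=\rho(P,P')+\rho(P',P'')+\sk\big[(O_P-O_{P'})^T(O_{P''}-O_{P'})\big].
\end{equation}
Up to errors $o(h^2)$, we conclude that
\[
\rho(A,D_\pm)=0,\qquad\rho(A,B)=\theta\,\sk(H_1),
\]
\[
\rho(A,T_j)=\rho(A,T_j')=\rho(A,Q_j)\quad(j\le s),\qquad\rho(A,T_{s+1})=0 .
\]
For the last equality, note that $T_{s+1}$ is hinged to $A$ if $s=0$. If $s\ge1$, it is hinged to $T_s'$, which is hinged to $A$ and satisfies $O_{T_s'}-O_A=o(h)$. Summing over the patches gives
\[
\sum_P\rho(A,P)=m\,\theta\,\sk(H_1)+o(h^2)
\]
for a fixed integer $m\ge1$. This sum has norm $\asymp h^2$.

The symmetric part of $O_P^TO_{P'}-I$ is $-\frac12(O_P-O_{P'})^T(O_P-O_{P'})=O(h^2)$. Its skew-symmetric part is also $O(h^2)$, by \eqref{cocycle} with $A$ as the middle patch. Thus $\gamma=O(h^2)$, and \eqref{first} yields
\[
\max_{i,j}\|\Os_i-\Os_j\|\gtrsim h^2\gtrsim t .
\]

A private point $k$ of $P_i$ is measured without noise and occurs in only one term of \eqref{cost}. It is therefore returned as $x_k^\star=\Os_i\bar x_k+t_i^\star$. Let $\Theta$ attain the minimum defining $\eta$. For two private points $k,l$ of $P_i$,
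\[
\|(\Os_i-\Theta)(\bar x_k-\bar x_l)\|\le2\eta .
\]
These differences span $\R^d$, so $\|\Os_i-\Theta\|\lesssim\eta$ for all $i$. Hence $\eta\gtrsim t$. To finish, take $t$ to be a small constant times $\varepsilon^{1/(2^s+1)}$ in case (a), and a small constant times $\varepsilon^{1/(2^{s-1}+1)}$ in case (b).

\medskip
\emph{Step 6: higher dimensions.} For $d>2$, the common points $e_3,\dots,e_d$ add $d-2$ to $\dim\K$, so $q$ is unchanged. Hinged patches remain hinged. Use the same planar noise. In a solution of zero cost, all isometries agree on $e_3,\dots,e_d$, and they map $\R^2$ into the orthogonal complement of the images of these vectors. So the solutions of zero cost are exactly the matrices with blocks $G_{ij}\oplus I_{d-2}$, where $G$ is a planar solution of zero cost. Exact recovery, the bound $\gamma=O(h^2)$ and the estimate of $\sum_P\rho(A,P)$ therefore carry over. The rest of Step 5 applies in every dimension.\qed

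\end{document}
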